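# The Worst-Case Agreement Time for Stochastic Matrices of One Type: Exponent $n^2/8$ for Small Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how slowly a product of $n\times n$ stochastic matrices can converge when all factors have the same indecomposable and aperiodic zero pattern and all positive entries are at least $\alpha<1/2$. In this setting, the estimate of Qin, Cao and Anderson guarantees that disagreement is halved in about $\alpha^{-n^2/2}$ steps in the worst case. We prove that $\alpha^{-n^2/8-O(n)}$ steps always suffice. We then construct a stationary ergodic sequence with zero diagonal entries that needs $\big((1-\alpha)/\alpha\big)^{n^2/8}(n/\alpha)^{-O(n)}$ steps. Thus, for small $\alpha$ and large $n$, the exponent can be improved by a factor of four and no further. For every fixed $\alpha<1/2$ the worst-case time is $\exp\Theta(n^2)$, and switching between two matrices already attains this order.

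## I. Introduction

Many distributed algorithms iterate $x_{t+1}=W(t+1)x_t$ with stochastic matrices $W(t)$. Conditions under which the entries of $x_t$ approach a common value are classical [2], [3], but the speed of agreement is less well understood. Most estimates assume positive diagonal entries. On a fixed rooted network with $n$ agents and weights at least $\alpha$, this assumption gives agreement in time $\alpha^{-O(n)}$, however the weights vary; see [4] and [8, Prop. 2.13]. Examples that need time exponential in $n$ are also known [5, Sec. 4.2].

Qin, Cao and Anderson [1] used a finite-step Lyapunov criterion to treat random products with zero diagonal entries. Their Theorem 5 estimates the convergence rate by
$$(1-p\alpha^h)^{1/h},\tag{1}$$
where $p$ is a lower bound on the probability that $h$ successive factors have a scrambling product. For stationary sequences they obtain scrambling products by multiplying indecomposable and aperiodic (SIA) matrices of the same *type*, that is, with the same zero pattern.

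We ask how far (1) can be improved in this basic case, where the network is fixed and only its weights vary. One may then take $p=1$ and let $h$ be the scrambling index of the pattern, the least length of a scrambling product. For primitive patterns, Akelbek and Kirkland [6] showed that the largest scrambling index is $\lceil((n-1)^2+1)/2\rceil$. Related bounds for SIA matrices appear in [7]. So (1) guarantees a time of roughly $\alpha^{-n^2/2}$, whereas the lower bounds known to us for a fixed pattern have exponents linear in $n$.

We show that the correct exponent, as $\alpha\to0$, is $n^2/8+O(n)$. The upper bound holds for every sequence of one SIA type, and so needs no assumption on the random process that drives it. The lower bound is attained by a periodic sequence with a random starting phase, on a network where each agent has at most two neighbors. It applies to the asymptotic rate, so no choice of Lyapunov function or horizon can avoid it.

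The upper bound rests on a theorem about directed graphs. Instead of the length of two walks that meet, we count only their steps from vertices of out-degree at least two. The closest result we know is Shen's bound of about $n^2/4$ on the exponent of a primitive 2-regular digraph [9]; our theorem assumes nothing about degrees. One step uses the pigeonhole rectification idea of additive number theory [10].

The lower bound uses slowly moving traps. The idea of creating drift by periodic modulation is familiar from Brownian ratchets [11]. For inhomogeneous Markov chains it appears in an example of Saloff-Coste and Zúñiga [8, Sec. 4.2].

Section II proves the graph theorem. Section III applies it to matrix products and constructs the slow sequences. Section IV states what remains open.

*Notation:* The graph of a stochastic matrix $A$ has an edge $i\to j$ when $a_{ij}>0$. This is the reverse of the convention in [1]. A graph is SIA if it is the graph of an SIA matrix; equivalently, it has exactly one closed strong component, and that component is aperiodic. Cycles are directed and simple, and $|P|$ is the length of a walk $P$. The weight of a walk is the sum of its edge weights. We write $\langle y\rangle$ for the number in $(-1/2,1/2]$ congruent to $y$ modulo 1. The letter $c$ and the constants in $O(\cdot)$ are absolute, and are not optimized.

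## II. Meeting Walks with Few Branching Steps

An edge that leaves a vertex of out-degree one has weight 1 in every stochastic matrix with that graph. This suggests the following definition.

**Definition 1.** A *branch vertex* is a vertex of out-degree at least two. The *cost* $\beta(P)$ of a walk $P$ is the number of its steps that leave a branch vertex. Two walks *meet* if they have the same length and the same last vertex.

*Example 1.* Let $d=2\ell\ge4$ and $1\le k\le d-2$. The graph $\mathcal G(\ell,k)$ has $n=d+k-1$ vertices, namely $c_i$ for $i\in\mathbb Z_d$ and $a_1,\dots,a_{k-1}$. Write $a_0=c_0$ and $a_k=c_{k+1}$. The edges are
$$c_i\to c_{i+1}\quad(i\in\mathbb Z_d),\qquad a_j\to c_{j+1},\quad a_j\to a_{j+1}\quad(0\le j<k).$$
A walk from $c_0$ returns after $d-1$ steps if it follows the whole path $a_0,\dots,a_k$, and after $d$ steps otherwise. Hence the graph is strongly connected and aperiodic. It has no loops, and its branch vertices are $a_0,\dots,a_{k-1}$.

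A walk that is at $c_i$, or at $a_i$ with $i<k$, at time $t$ has *phase* $i-t\pmod d$. The phase changes only on the edge $a_{k-1}\to c_{k+1}$, where it increases by one. We call this step a *slip*.

If walks from $c_0$ and $c_\ell$ meet, one of them slips at least $\ell$ times, and so costs at least $k\ell$. For $n\ge9$, the choice
$$\ell=\lceil (n+3)/4\rceil,\qquad k=n+1-2\ell\tag{2}$$
is admissible and gives $k\ell=n^2/8+O(n)$. $\square$

No graph is substantially worse than this one.

**Theorem 1.** *Let $u,v$ be vertices of an SIA graph with $n$ vertices. There are walks from $u$ and $v$ that meet, have length less than $n^2$, and each cost at most $n^2/8+cn$.*

The proof uses two propositions. The first extends the relation $k=n-d+1$ of Example 1 to general graphs.

**Proposition 1.** *Let a strongly connected graph with at most $n$ vertices have real edge weights $\omega$. Suppose every cycle has a nonnegative integer weight, and that both zero and positive cycle weights occur. Let $r>0$ satisfy $|Z|\ge r\,\omega(Z)$ for every cycle $Z$. Then some cycle of weight zero costs at most $n-r+2$.*

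*Proof.* The claim is trivial for $r\le2$. After rounding $r$ down, it suffices to prove the bound $n-r+1$ for integers $r\ge2$.

Fix a vertex $o$, and let $p(v)$ be the weight of a chosen path from $o$ to $v$. Replacing $\omega(v,w)$ by $\omega(v,w)+p(v)-p(w)$ preserves cycle weights. Each new edge weight is a difference of weights of two closed walks, so we may assume that $\omega$ is integer valued.

The edge lengths $1-r\omega$ admit no negative cycle. Let $\varphi(v)\in\mathbb Z$ be the distance from $o$ to $v$ for these lengths. Form the covering graph with vertices $(v,i)$, $i\in\mathbb Z$, and edges $(v,i)\to(w,i+\omega(v,w))$. Give $(v,i)$ the *level* $\varphi(v)+ri$. Out-degrees are the same as in the original graph, and the following facts hold.

- (F1) An edge raises the level by at most one. From any vertex there is a walk that visits every higher level, obtained by repeating a cycle of positive weight.
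- (F2) If $(v,j)$ is reachable from $(v,i)$, then $j\ge i$, because closed walks have nonnegative weight.

Let $R$ be the set of vertices reachable from $(o,0)$. Its levels are bounded below, by (F2) and strong connectivity. It contains a lift of a zero-weight cycle. Hence there is a least integer $b$ for which the finite subgraph $H$ induced by the vertices of $R$ of level at most $b$ contains a cycle.

Let $K$ be a strong component of $H$ containing a cycle, and let $s$ be a vertex of lowest level in $K$. Shift all levels, and $b$ with them, so that $s$ has level 0.

By (F2), every cycle $D$ in $K$ projects to a simple cycle of weight zero. Call a vertex *spare* for $D$ if it is reachable from $s$, has level in $[0,r-1]$, and either lies off $D$ or has out-degree one.

Distinct spare vertices have distinct projections, since their levels differ by less than $r$. A spare vertex off $D$ cannot have the same projection as a vertex of $D$: by (F2) it would be a higher copy of that vertex, with level at least $r$. It therefore suffices to find a cycle $D$ in $K$ with $r-1$ spare vertices.

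Put $h=\min(b,r-1)$. By (F1), each of the levels $h+1,\dots,r-1$ contains a vertex that is spare for every $D$. We need $h$ more, with levels in $[0,h]$.

*Case 1: some vertex $z$ of negative level is reachable from $s$ within $H$.* Follow a walk from $z$ until it first reaches level $h$. This walk stays in $H$. It avoids $K$, since otherwise $z$ would belong to $K$. It thus supplies a spare vertex on each of the levels $0,\dots,h$.

*Case 2: there is no such vertex.* Let $L_t$ be the set of vertices at distance $t$ from $s$ in $H$. Their levels lie in $[0,t]$. Take a shortest cycle $D=(u_0,\dots,u_{m-1})$ of $H$ through $u_0=s$. Then $u_t\in L_t$ for all $t<m$. By the minimality of $b$, the cycle reaches level $b$, so $m-1\ge h$.

For $t=h,h-1,\dots,1$ in this order, we modify $D$ whenever $L_t=\{u_t\}$. The set $U=L_0\cup\dots\cup L_{t-1}$ lies below level $b$ and so contains no cycle. Hence some $w\in U$ has no out-neighbor in $U$. All out-neighbors of $w$ in the covering graph have level at most $t\le b$. They therefore lie in $H$, and hence in $L_t$. So $u_t$ is the only out-neighbor of $w$, and $w\in L_{t-1}$. Replace $u_0,\dots,u_{t-1}$ by a shortest path from $s$ to $w$ in $H$. The result is again a shortest cycle through $s$, and later modifications do not change $u_{t-1}$.

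Now each $t\in\{1,\dots,h\}$ supplies a spare vertex. If $|L_t|=1$, take $u_{t-1}$, which has out-degree one. Otherwise take a vertex of $L_t\setminus\{u_t\}$, which lies off $D$. These $h$ vertices are distinct. $\blacksquare$

The second proposition provides suitable weights. For a strongly connected aperiodic graph, let $g$ be the length of a shortest cycle. Let $\delta$ be the least integer such that every residue modulo $g$ is a sum of at most $\delta$ terms $\pm|Z|$, where each $Z$ is a cycle.

**Proposition 2.** *For all sufficiently large $n$, a strongly connected aperiodic graph with at most $n$ vertices and $\delta>n/32$ has real edge weights $\nu$ with the following properties.*

*a) The vectors $[Z]=(|Z|,\nu(Z))$, over all cycles $Z$, generate the group $\mathbb Z^2$.*

*b) Any two cycles satisfy $|\det([Z],[Z'])|\le n/300$.*

*Proof.* Let $A\subseteq\mathbb Z_g$ consist of the residues $\pm|Z|$, and note that $0\in A$. The Cayley graph of $\mathbb Z_g$ with generating set $A$ has diameter $\delta$, so $g>\delta>n/32$. Along a geodesic of length $\delta$, the closed neighborhoods of every third vertex are disjoint and have size $|A|$. Hence $|A|\le3g/\delta<96$.

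Put $\varepsilon=1/600$. For large $n$ we have $g>600^{96}$. Apply the pigeonhole principle to the $g$ points $(ja/g)_{a\in A}$ modulo 1, where $0\le j<g$. It gives $\theta=j/g$ with $0<j<g$ such that
$$|\langle\theta|Z|\rangle|\le\varepsilon\quad\text{for every cycle }Z.$$

Fix a vertex $o$, and let $d(v)$ be the distance from $o$ to $v$. A closed walk of length at most $3n$ decomposes into fewer than 96 cycles. Let $P$ be a walk from $o$ to $v$ of length at most $2n$. Append the same return path to $P$ and to a shortest path from $o$ to $v$. Comparing the two closed walks gives
$$|\langle\theta(|P|-d(v))\rangle|\le192\varepsilon.\tag{3}$$

Define edge weights $\sigma(v,w)=\langle\theta(d(v)+1-d(w))\rangle$. By (3), they have absolute value at most $192\varepsilon$. For every walk $P$ as above,
$$\sigma(P)=\langle\theta(|P|-d(v))\rangle.\tag{4}$$
Indeed, the two sides are congruent modulo 1. By induction on $|P|$, they differ by at most $576\varepsilon<1$.

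Apply (4) to a shortest path to a cycle $Z$, with and without one turn around $Z$. This gives $\sigma(Z)=\langle\theta|Z|\rangle$. So the edge weights $\nu_0=\theta-\sigma$ have integer sums on cycles.

The cycle lengths have greatest common divisor one. Hence the group generated by the vectors $(|Z|,\nu_0(Z))$ is generated by $(1,m)$ and $(0,m')$, for some integers $m$ and $m'\ge0$. A shortest cycle has vector $(g,j)$, which is not a multiple of $(1,m)$. Thus $m'\ge1$.

The weights $\nu=(\nu_0-m)/m'$ satisfy a). They also satisfy b), since
$$|\det([Z],[Z'])|=\frac{\big|\,|Z'|\sigma(Z)-|Z|\sigma(Z')\,\big|}{m'}\le2\varepsilon n.\qquad\blacksquare$$

*Proof of Theorem 1.* Meeting walks exist because the graph is SIA. If they occupy the same ordered pair of vertices at two times, we can delete the steps in between without raising either cost. This gives the bound on length, and it settles bounded $n$ by the choice of $c$. It remains to bound the cost for large $n$.

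Fix a vertex $o$ in the closed component, and take shortest paths to it from $u$ and $v$. Let $\Delta$ be the length of the second minus that of the first, so $|\Delta|<n$. From now on we work in the closed component.

Suppose that $\Delta=\sum_{i=1}^{M}y_i|Z_i|$ for cycles $Z_i$ and integers $y_i$. For each $i$, extend both walks by the same round trip from $o$ to $Z_i$, of length at most $2n$. Insert $|y_i|$ turns around $Z_i$ in the first walk if $y_i>0$, and in the second if $y_i<0$. The walks then meet, and each costs at most
$$n+2nM+\max\Big\{\sum_{y_i>0}y_i\beta(Z_i),\ \sum_{y_i<0}|y_i|\beta(Z_i)\Big\}.\tag{5}$$

If $\delta\le n/32$, write $\Delta$ as a sum of at most $\delta$ signed cycle lengths and a multiple of $g$. That multiple has absolute value at most $(\delta+1)n$. So (5) is at most $4n(\delta+1)\le n^2/8+4n$.

Otherwise take $\nu$ from Proposition 2. Let $p_1/q_1<p_2/q_2$ be the least and greatest values of the slope $\nu(Z)/|Z|$, in lowest terms with $q_1,q_2>0$. They differ by property a). Put
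$$J=p_2q_1-p_1q_2,\qquad L=q_1q_2/J.$$
Proposition 1 applies to the weights $q_1\nu-p_1$ with $r_1=q_2/J$, and to the weights $p_2-q_2\nu$ with $r_2=q_1/J$. It gives cycles $C_i$ of slope $p_i/q_i$ with $\beta(C_i)\le n+2-r_i$. Since $|C_i|\ge q_i$,
$$\frac L2\cdot\frac{\beta(C_i)}{|C_i|}\le\frac{r_i(n+2-r_i)}2\le\frac{(n+2)^2}8,\qquad i=1,2.\tag{6}$$
Let $I=\det([C_1],[C_2])=|C_1||C_2|/L$. Then $1\le I\le n/300$. The left side of (6) is also at most $L/2\le n^2/(2I)$.

Use the basis $e_i=(1,p_i/q_i)$ of $\mathbb R^2$. For an integer $b$, write
$$(\Delta,b)=(\Delta-t)e_1+te_2.$$
Increasing $b$ by one increases $t$ by $L$, so we can choose $b$ with $|t|\le L/2$.

The quotient of $\mathbb Z^2$ by the subgroup generated by $[C_1]$ and $[C_2]$ has order $I$, and the vectors of cycles generate it. Hence
$$(\Delta,b)=[Z_1]+\dots+[Z_m]+y_1[C_1]+y_2[C_2]\tag{7}$$
for some $m<I$, cycles $Z_1,\dots,Z_m$ and integers $y_1,y_2$. Each $[Z_j]$ has nonnegative coordinates in the basis $e_1,e_2$, with sum $|Z_j|\le n$. Therefore
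$$y_1|C_1|=-t+\Delta-s_1,\qquad y_2|C_2|=t-s_2,$$
where $s_1,s_2\ge0$ and $s_1+s_2\le mn$.

Apply (5) to the first coordinate of (7). The terms $-t$ and $t$ have opposite signs, so each walk is charged for at most one of them. That charge is bounded by the left side of (6). The terms $\Delta,s_1,s_2$ contribute at most $n+mn$, and the cycles $Z_j$ at most $mn$. With $M=m+2$, each walk thus costs at most
$$\min\Big\{\frac{(n+2)^2}8,\ \frac{n^2}{2I}\Big\}+4In+2n.$$
For $I\le8$, this is at most $n^2/8+O(n)$. For $I>8$, it is at most $n^2/16+n^2/75+2n\le n^2/8+2n$. $\blacksquare$

## III. Products of Stochastic Matrices of the Same Type

Let $\mathcal G$ be an SIA graph with $n\ge2$ vertices, and let $0<\alpha<1/2$. Denote by $\mathcal M(\mathcal G,\alpha)$ the set of stochastic matrices whose graph is $\mathcal G$ and whose positive entries are at least $\alpha$. Put
$$\kappa=\frac{1-\alpha}{\alpha},\qquad W(s+t,s)=W(s+t)\cdots W(s+1).$$

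As in [1], we use the Lyapunov function $V(x)=\max_ix^i-\min_ix^i$ and the coefficient of ergodicity
$$\tau(A)=1-\min_{i,j}\sum_l\min(a_{il},a_{jl}).$$
This coefficient is the largest total variation distance between two rows of $A$. It is also the operator norm of $A$ on $\mathbb R^n/\operatorname{span}(\mathbf 1)$ with the norm $V$, so it is submultiplicative [3].

**Definition 2.** The *agreement time* $T$ of a sequence $\{W(t)\}$ is the least $t$ such that $\tau(W(s+t,s))\le1/2$ for all $s\ge0$. Its *convergence rate* is $\rho=\limsup_{t\to\infty}\tau(W(t,0))^{1/t}$.

Thus $T$ is the shortest horizon over which $V$ is always halved. Submultiplicativity gives $\rho\le2^{-1/T}$, and hence
$$1-\rho\ge\frac1{2T}.\tag{8}$$

### A. Convergence Results

**Theorem 2.** *Every sequence in $\mathcal M(\mathcal G,\alpha)$ satisfies*
$$\tau\big(W(s+n^2,s)\big)\le1-\alpha^{n^2/8+cn}\qquad\text{for all }s\ge0.$$
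*Consequently $T\le n^2\lceil\alpha^{-n^2/8-cn}\rceil$.*

*Proof.* Fix two rows $u,v$, and take the walks of Theorem 1, of common length $m<n^2$. In the product of the $m$ leftmost factors, both rows give weight at least $\alpha^{n^2/8+cn}$ to the common endpoint. Multiplying on the right by stochastic matrices does not increase the total variation distance between these rows. This proves the first claim, and the second follows by submultiplicativity. $\blacksquare$

Our main result shows that the exponent $n^2/8$ cannot be lowered.

**Theorem 3.** *For all sufficiently large $n$ and all $0<\alpha<1/2$, the following statements hold.*

*i) There are a graph $\mathcal G=\mathcal G(\ell,k)$ with $n$ vertices and a periodic sequence in $\mathcal M(\mathcal G,\alpha)$ such that*
$$\ln\frac1{1-\rho}\ge\frac{n^2}8\ln\kappa-cn\ln\frac n\alpha.$$

*ii) With $n^2/40$ in place of $n^2/8$, the same holds for a periodic sequence that takes only two values.*

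*In both cases, a uniformly random starting phase gives a stationary ergodic sequence all of whose realizations satisfy the bound.*

Theorems 2 and 3, together with (8), determine the worst case.

**Corollary 1.** *Let $T^*(n,\alpha)$ be the largest agreement time over all SIA graphs $\mathcal G$ with $n\ge2$ vertices and all sequences in $\mathcal M(\mathcal G,\alpha)$. For $0<\alpha<1/2$,*
$$\frac{n^2}8\ln\frac{1-\alpha}\alpha-cn\ln\frac n\alpha\ \le\ \ln T^*(n,\alpha)\ \le\ \Big(\frac{n^2}8+cn\Big)\ln\frac1\alpha.$$
*In particular, $\ln T^*=\Theta(n^2)$ for fixed $\alpha$. If $n\to\infty$ and $\alpha\to0$, at any relative speed, then $\ln T^*\sim(n^2/8)\ln(1/\alpha)$.*

For bounded $n$, the lower bound follows from $T^*\ge1$ by enlarging $c$.

### B. Construction of Slowly Converging Sequences

Example 1 shows that meeting requires many slips. This alone does not prove Theorem 3, because rare slips accumulate over time. To prevent this, we move two opposite phases slowly forward and make slips much more likely at these phases. Each moving phase pushes one walker along and catches up with it whenever it slips ahead. To escape, a walker must make almost $\ell$ unlikely slips before it is caught.

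We define matrices $P(t)\in\mathcal M(\mathcal G(\ell,k),\alpha)$ for $t\in\mathbb Z$. At each time, a branch vertex $a_j$ is *open* or *closed*. The edge $a_j\to a_{j+1}$ has weight $1-\alpha$ if $a_j$ is open and weight $\alpha$ if it is closed. This determines the matrix. Put
$$N=2+\big\lceil(1-\alpha)^{-k}n^2\ln(1/\alpha)\big\rceil,\qquad E=Nd.$$
*Epoch* $i$ is the time interval $[iE,(i+1)E)$. A time $t$ is *marked* if, for some $i\in\mathbb Z$,
$$iE+d\le t<(i+1)E-d\qquad\text{and}\qquad -t\equiv i\pmod\ell.$$
We use two schedules, each with a width $w$.

- *Schedule 1* ($w=1$): the vertex $a_j$ is open at time $t$ exactly when $t-j$ is marked.
- *Schedule 2* ($w=k$): all branch vertices are open at time $t$ if one of $t,t-1,\dots,t-k+1$ is marked. Otherwise all are closed.

Both schedules have period $\ell E$, and the second uses only two matrices. We set $W(t)=P(-t)$, so that
$$\Pi:=W(\ell E,0)=P(0)P(1)\cdots P(\ell E-1).$$
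Finally, put
$$B=\ell-2w,\qquad\zeta=22\,n^2\ln(1/\alpha)\,\kappa^{-k}.$$

**Proposition 3.** *If $B\ge1$ and $\zeta\le1$, then $\tau(\Pi^m)\ge1-6m\ell\zeta^B$ for all $m\ge1$.*

*Proof.* Consider the Markov chain with transition matrix $P(t)$ at time $t$, started at time 0 from $c_0$ or from $c_\ell$. Each visit to $c_0$ begins an *attempt*, which *succeeds* if the chain slips before its next visit. Successive attempts begin $d-1$ or $d$ steps apart, so at most $2N$ of them begin in one epoch.

Define a counter, the *lead*, which starts at 0. Add one for each successful attempt, in the epoch in which that attempt begins. Subtract one at the end of each epoch. An attempt that begins at time $t$ in epoch $i$, with lead $D$, has been preceded by $i+D$ slips. For either starting vertex, it follows that
$$-t\equiv i+D\pmod\ell.$$
This has two consequences for the probability of success, conditional on the past.

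1. If $D=0$ and $t$ is not among the first or last $d$ times of its epoch, then $t$ is marked. The attempt succeeds with probability $(1-\alpha)^k$.
2. If $w\le D\le\ell-w$, then $t$ is at distance at least $w$ from every marked time. For marks in the same epoch this follows from the congruence, and for other marks from the margins of length $d$. The attempt succeeds with probability $\alpha^k$.

We bound the probability that the lead leaves $[0,\ell-w-1]$ during the first $M$ epochs. Put $z=2eN\alpha^k$. Since $N\le2(1-\alpha)^{-k}n^2\ln(1/\alpha)$, we have
$$\alpha^k\le z\le\zeta/2\le1/2.$$

For the lead to become negative, some epoch must begin with lead 0 and contain no success. Such an epoch contains at least $N-2$ failed attempts of the first kind. For a given epoch, this has probability at most
$$\big(1-(1-\alpha)^k\big)^{N-2}\le\alpha^{n^2}\le z^B.$$

Suppose instead that the lead reaches $\ell-w$. Consider the last time before this happens at which it rose from $w-1$ to $w$. Let these two events belong to epochs $i+j$ and $i$, respectively. In between, the lead stays at least $w$, decreases $j$ times, and gains $B$ in total. So epochs $i,\dots,i+j$ contain $B+j$ successful attempts of the second kind.

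For given $i$ and $j$, take a union bound over the positions of these successes among the attempts. The probability is at most
$$\binom{2N(j+1)}{B+j}\alpha^{k(B+j)}\le\Big(\frac{2eN(j+1)\alpha^k}{B+j}\Big)^{B+j}\le z^{B+j}.$$
The sum over $j\ge0$ is at most $2z^B$. Hence the lead stays in $[0,\ell-w-1]$ for $M$ epochs with probability at least $1-3M\zeta^B$.

On this event, the lead lies in $[0,\ell-3]$ after the $M$th subtraction. At time $ME$, at most one successful attempt has yet to make its slip. So the number of slips lies in $[M-1,M+\ell-3]$.

The two starting vertices have phases $0$ and $\ell$. The resulting ranges of phases are therefore disjoint modulo $2\ell$, and they correspond to disjoint sets of vertices at time $ME$. Thus rows $c_0$ and $c_\ell$ of $P(0)\cdots P(ME-1)$ have total variation distance at least $1-6M\zeta^B$. Take $M=m\ell$. $\blacksquare$

*Proof of Theorem 3.* We first show that, whenever $B\ge1$,
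$$1-\rho\le12n^3\zeta^B.\tag{9}$$
Let $\mu$ be the spectral radius of $\Pi$ on $\mathbb R^n/\operatorname{span}(\mathbf 1)$. By periodicity and submultiplicativity, every time shift of the sequence has rate $\rho=\mu^{1/(\ell E)}\ge\mu$. We may assume $\zeta\le1$ and $\mu<1$, since otherwise (9) is trivial.

Take $m=\lceil\ln(4n)/(1-\mu)\rceil$. Then $\mu^m\le1/(4n)$ and $m\le2n/(1-\mu)$. Apply the Cayley–Hamilton theorem to $\Pi^m$ on the quotient space, which has dimension $n-1$. All powers of $\Pi$ have norm at most one, so
$$\tau\big(\Pi^{m(n-1)}\big)\le\sum_{j=1}^{n-1}\binom{n-1}j\mu^{mj}\le e^{1/4}-1<\frac12.$$
Proposition 3 now gives $12mn\ell\zeta^B>1$. Therefore $1-\mu\le24n^2\ell\zeta^B$, which implies (9) because $\ell\le n/2$.

Taking logarithms in (9) yields
$$\ln\frac1{1-\rho}\ge kB\ln\kappa-O\Big(n\ln\frac n\alpha\Big).\tag{10}$$

For i), use Schedule 1 with the parameters (2). Then $kB=k(\ell-2)\ge(n-4)(n-5)/8$.

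For ii), use Schedule 2. Choose $k\in\{\lceil n/10\rceil,\lceil n/10\rceil+1\}$ so that $\ell=(n+1-k)/2$ is an integer. Then $B=(n+1-5k)/2=n/4+O(1)$, and $kB=n^2/40+O(n)$.

In both cases (10) gives the claim. Finally, the uniform distribution on the shifts of a periodic sequence is stationary and ergodic. $\blacksquare$

**Remark 1.** On the graph with parameters (2), the estimate (1) of Qin, Cao and Anderson already has the right exponent to leading order. Any two walkers can reach $c_0$ before time $d$. After at most one extra lap by the earlier one, their visiting times differ by at most $\ell$. The later walker then takes laps of length $d-1$ while the other takes laps of length $d$. So every product of $h=d(\ell+2)=n^2/8+O(n)$ factors is scrambling. Letting $\alpha\to0$ in Theorem 3 shows that, for any fixed $\eta>0$, the term $\alpha^h$ in (1) cannot in general be replaced by $\alpha^{(1-\eta)h}$.

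### C. Connection to Markov Chains

Theorem 2 holds for every ordering of the factors, and Proposition 3 concerns a forward product. Hence the bounds of Corollary 1 also hold for the worst-case time that an inhomogeneous Markov chain with kernels in $\mathcal M(\mathcal G,\alpha)$ needs to merge to total variation distance $1/2$.

Saloff-Coste and Zúñiga [8] ask how strongly small time-dependent perturbations can alter such a chain. Our construction shows a large effect. Take any *constant* matrix in $\mathcal M(\mathcal G(\ell,k),\alpha)$. Every attempt then succeeds with the same probability $q\in[\alpha^k,1-\alpha]$.

For two independent walkers, the difference between the times of their $m$th visits to $c_0$ is a lazy symmetric random walk. It starts within $d$ of zero and moves with probability $2q(1-q)\ge2\alpha^{k+1}$. With probability at least $1/2$, it hits zero within $O(d^2\alpha^{-k-1})$ laps, and the walkers meet. So $T=O(n^3\alpha^{-k-1})$.

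With $\alpha=0.49$, for example, Theorem 3 ii) gives two matrices of the same type whose entries differ by at most $0.02$. Each of them, and each fixed convex combination of them, reaches agreement in time $\exp O(n)$. Periodic switching between them can take time $\exp\Omega(n^2)$.

## IV. Concluding Remarks

For stochastic matrices of one SIA type with positive entries at least $\alpha$, the worst-case exponent of $1/\alpha$ in the agreement time is $n^2/8+O(n)$ as $\alpha\to0$. Dropping the assumption of positive diagonal entries thus raises the exponent from linear to quadratic in $n$, although only to a quarter of the largest scrambling index.

For fixed $\alpha$, our bounds on $\ln T^*$ have leading coefficients $\frac18\ln((1-\alpha)/\alpha)$ and $\frac18\ln(1/\alpha)$, and we have not closed this gap. Theorem 2 also does not cover sequences whose zero pattern changes with time.
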